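# Characterizations of Penalized Least Squares Estimators by Their Deleted Residuals

Claude

*Autonomous unpublished manuscript*

**Abstract**

A penalized least squares estimator with a fixed penalty never fits an observation better after that observation has been deleted. We ask whether this property is peculiar to penalized least squares. Consider a regression procedure that is defined on all full rank samples with $d$ predictors and is invariant under rotations of the observation space. Suppose that its deleted residuals are never smaller in absolute value than its ordinary residuals, and that it ignores any observation that is predicted exactly or has zero covariates. We prove that if such a procedure is nearly unbiased for large coefficients on a single design, then on every sample it globally minimizes the residual sum of squares plus one penalty that does not depend on the data. No regularity is assumed. Sparsity and continuity cannot replace unbiasedness; in general, the conclusion holds if and only if the hat matrix is symmetric almost everywhere. Under the same invariance and deletion conditions, a procedure that acts componentwise on orthogonal designs has an additive penalty, a subset selection rule is a best subset rule with a fixed cost for each sign pattern, and an algorithm that always returns a stationary point of the SCAD criterion always returns a global minimizer.

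*AMS subject classifications:* 62J07, 62J05, 47H05.

*Key words and phrases:* Best subset selection; cross validation; monotone operator; penalized least squares; SCAD.

## 1 Introduction

Variable selection procedures for linear regression are usually described either by a criterion to be minimized or by an algorithm to be run. Best subset selection and the SCAD are of the first kind. Stepwise regression, refitting after the LASSO and iterative ridge regression are of the second kind. It is natural to ask whether one can tell from the behavior of a procedure alone that it minimizes a criterion.

Fix the number $d$ of predictors. A *sample* is a pair $(X,y)$, where $y\in\mathbb R^n$ and $X$ is an $n\times d$ matrix of rank $d$ with rows $x_i^T$. The size $n$ is arbitrary. A *procedure* is any map $\hat\beta$ from samples to $\mathbb R^d$. We call it a *penalized least squares (PLS) procedure* if there is a lower semicontinuous function $P:\mathbb R^d\to(-\infty,\infty]$, not identically infinite, such that for every sample $\hat\beta(X,y)$ is a global minimizer of

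$$Q(b)=\tfrac12\|y-Xb\|^2+P(b).\tag{1.1}$$

All tuning parameters and factors of $n$ are absorbed in $P$. They are held fixed, and the columns are not restandardized, when an observation is deleted.

Fan and Li (2001) asked that an estimator be sparse, nearly unbiased for large coefficients, and continuous. Antoniadis and Fan (2001) translated these requirements into conditions on the penalty for orthonormal designs. Li (2001, Proposition 2.1) treated general designs by showing that each component of a PLS estimator is a thresholded version of a partial residual statistic. That description starts from a given penalty, and its equations are also satisfied by points that are not global minimizers. In this paper we look for a converse.

The property that we use underlies the PRESS statistic of Allen (1974). Whenever the design without row $i$ has rank $d$, let $\hat\beta_{(i)}$ be the estimate computed without observation $i$, and put

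$$e_i=y_i-x_i^T\hat\beta,\qquad e_{(i)}=y_i-x_i^T\hat\beta_{(i)}.$$

**Conditions:**

**(I)** *Invariance.* $\hat\beta(OX,Oy)=\hat\beta(X,y)$ for every orthogonal $n\times n$ matrix $O$.

**(D)** *Deletion.* For every sample and every such $i$, $|e_i|\le|e_{(i)}|$. Moreover, $\hat\beta=\hat\beta_{(i)}$ if $e_{(i)}=0$ or $x_i=0$.

**(U)** *Unbiasedness.* There is one design $X_0$ for which $\hat\beta(X_0,X_0z)-z\to0$ as $\min_j|z_j|\to\infty$.

The second part of (D) is essentially the leaving-out-one lemma of Craven and Wahba (1979). Every PLS procedure satisfies (I) and (D) once ties are broken lexicographically. Condition (U) holds for any procedure that reduces to hard thresholding, the nonnegative garrote or the SCAD rule on one orthonormal design.

Our main result, Theorem 4.1, states that (I), (D) and (U) force a procedure to be a PLS procedure. Thus unbiasedness, which is usually a guide to choosing the penalty, implies under (I) and (D) that a penalty exists and that the criterion is minimized exactly. Without (U), Theorem 3.1 shows that under (I) and (D) the PLS procedures are those whose hat matrix is symmetric almost everywhere.

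The closest earlier results concern one fixed design. Antoniadis (2007) and She (2009) constructed a penalty from a monotone scalar thresholding rule. Gribonval and Nikolova (2020) showed that a map solves a possibly nonconvex PLS problem if and only if it selects subgradients of a convex function. For continuously differentiable maps on a convex domain, this means that the Jacobian is symmetric and positive semidefinite. In Theorem 4.1 neither a potential nor symmetry is assumed, the procedure may be discontinuous, and one penalty serves all designs. Csiszár (1991) derived least squares from a different set of axioms, for linear inverse problems.

There is also a parallel with mechanism design, where monotone choice rules are shown to optimize a fixed objective (Roberts, 1979). In general this needs cyclic monotonicity (Rockafellar, 1966; Rochet, 1987). On a convex domain, pairwise monotonicity suffices if there are finitely many outcomes (Saks and Yu, 2005), or if integrals around small triangles are assumed to vanish (Archer and Kleinberg, 2014). We take the passage from a potential to a penalty from this literature. Here the outcomes form a continuum, pairwise monotonicity does not suffice, and the main task is to prove that a potential exists.

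Section 2 converts (D) into a monotonicity property. Section 3 gives the characterization by the hat matrix and treats additive penalties. Section 4 proves the main theorem. Section 5 applies the results to subset selection and to iterative algorithms.

## 2 Deleted Residuals and Monotonicity

We first check that (I) and (D) are necessary, apart from the treatment of ties. If (1.1) has a minimizer for every sample, then $P(b)+\epsilon\|b\|^2$ is bounded below for every $\epsilon>0$. Hence the set of minimizers is compact and has a lexicographically smallest element.

**Lemma 2.1** *A PLS procedure that returns the lexicographically smallest minimizer satisfies (I) and (D).*

*Proof.* Condition (I) is clear. Write $Q(b)=Q_{(i)}(b)+\frac12(y_i-x_i^Tb)^2$. Adding the inequalities $Q(\hat\beta)\le Q(\hat\beta_{(i)})$ and $Q_{(i)}(\hat\beta_{(i)})\le Q_{(i)}(\hat\beta)$ gives $e_i^2\le e_{(i)}^2$. If $e_{(i)}=0$ or $x_i=0$, then $\hat\beta_{(i)}$ minimizes both summands. The minimizers of $Q$ then form a subset of the minimizers of $Q_{(i)}$ that contains $\hat\beta_{(i)}$, so $\hat\beta=\hat\beta_{(i)}$. ∎

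Denote

$$V=X^TX,\qquad c=X^Ty,\qquad z=V^{-1}c.$$

The pair $\omega=(V,c)$ ranges over the open convex set $\Omega=\{(V,c):V\succ0\}$. We use the inner product $\langle(V,c),(V',c')\rangle=\operatorname{tr}(VV')+c^Tc'$, and put

$$\theta(b)=(-\tfrac12bb^T,\ b).$$

Thus $\frac12\|y-Xb\|^2=-\langle\omega,\theta(b)\rangle+\frac12\|y\|^2$.

**Lemma 2.2** *Suppose that (I) and (D) hold.*

*(a) There is a map $B:\Omega\to\mathbb R^d$ with $\hat\beta(X,y)=B(V,c)$.*

*(b) If $\beta=B(V,c)$ and $\Delta\succeq0$, then*

$$B(V+\Delta,\ c+\Delta\beta)=\beta.\tag{2.1}$$

*(c) The map $M=\theta\circ B$ is monotone:*

$$\langle\omega-\omega',\ M(\omega)-M(\omega')\rangle\ge0\quad\text{for all }\omega,\omega'\in\Omega.\tag{2.2}$$

*In particular, $(c-c')^T\{B(V,c)-B(V,c')\}\ge0$.*

*Proof.* Take two samples with the same $(V,c)$. By appending observations with zero covariates we can give them the same $n$ and the same $\|y\|$, without changing either estimate. The two matrices $(X,y)$ then have the same Gram matrix, so they differ by an orthogonal transformation. This proves (a).

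For (b), write $\Delta=\sum_la_la_l^T$ and append the observations $(a_l,a_l^T\beta)$ one at a time. Each is predicted exactly.

Now we prove (c). Identify $\omega$ with the quadratic function $L(b)=-\langle\omega,\theta(b)\rangle$, taken modulo constants, and $\omega'$ with $L'$. Part (b) says that the estimate does not change if we add to $L$ a nonnegative quadratic function that vanishes at the estimate. Let $\beta=B(\omega)$, $\beta'=B(\omega')$ and $q=L-L'$. We must show that $q(\beta)\le q(\beta')$, and we may assume $\beta\ne\beta'$.

Choose affine coordinates $(r,w)\in\mathbb R\times\mathbb R^{d-1}$ in which $\beta=(0,0)$ and $\beta'=(1,0)$, and write

$$q=q_0(r)+r\,a^Tw+(1-r)\,a'^Tw+w^TAw.$$

For $\epsilon,\epsilon'>0$ and sufficiently large $N$, the functions

$$R=\epsilon r^2-r\,a^Tw+w^T(NI-A)w,\qquad R'=\epsilon'(1-r)^2+(1-r)\,a'^Tw+N\|w\|^2$$

are nonnegative and vanish at $\beta$ and $\beta'$, respectively. So $L+R$ and $L'+R'$ still give the estimates $\beta$ and $\beta'$. Their difference is

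$$q_1(r)=q_0(r)+\epsilon r^2-\epsilon'(1-r)^2.$$

Choose $\epsilon'\in\{\epsilon,2\epsilon\}$ so that $q_1$ has degree exactly two. Up to a constant, $q_1$ then equals $\pm\frac12(y_*-x_*^Tb)^2$ for some $(x_*,y_*)$. In other words, the two enlarged problems differ by one observation. For either sign, (D) gives $q_1(0)\le q_1(1)$. Let $\epsilon\to0$. ∎

We need the following published facts. A monotone map on an open convex subset of a Euclidean space is locally bounded, differentiable almost everywhere, and locally of bounded variation. Its distributional derivative is a matrix-valued measure with positive semidefinite symmetric part, and the density of its absolutely continuous part is the pointwise derivative (Alberti and Ambrosio, 1999). For any map of locally bounded variation, the density of the singular part of the derivative with respect to its total variation has rank one almost everywhere for that measure (Alberti, 1993).

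We also use an elementary observation:

$$(\nu^Ta)(\nu^Ta')\ge0\ \text{ for all }\nu\quad\Longrightarrow\quad a\text{ and }a'\text{ are linearly dependent}.\tag{2.3}$$

At a point where $B$ is differentiable, denote

$$J=\partial B/\partial c^T,\qquad K=J-J^T.$$

The hat matrix $\partial(X\hat\beta)/\partial y^T$ equals $XJX^T$, so it is symmetric exactly when $K=0$. For a fixed direction $\xi=(\Delta,w)$ with $\Delta$ symmetric, write $\bar\xi=w-\Delta B(\omega)$.

**Lemma 2.3** *Under (I) and (D), $K$ is locally integrable. For all fixed directions $\xi$ and $\eta$,*

$$W(\xi,\eta):=\partial_\xi\langle M,\eta\rangle-\partial_\eta\langle M,\xi\rangle=\bar\eta^TK\bar\xi\tag{2.4}$$

*in the sense of distributions on $\Omega$.*

*Proof.* Let $B$ be differentiable at $\omega$, with value $\beta$. By (2.1), its derivative in the direction $(\Delta,\Delta\beta)$ vanishes for $\Delta\succeq0$, and hence for every symmetric $\Delta$. Thus $\partial_\xi B=J\bar\xi$ and $\partial_\xi\langle M,\eta\rangle=\bar\eta^TJ\bar\xi$ at $\omega$. This gives (2.4) for the absolutely continuous part of the derivative.

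The density of the singular part has rank one and a positive semidefinite symmetric part. By (2.3) it is symmetric, so it contributes nothing to $W$. ∎

## 3 Characterizations of Penalized Least Squares Procedures

**Theorem 3.1** *Suppose that (I) and (D) hold. Then $\hat\beta$ is a PLS procedure if and only if $J$ is symmetric at almost every point of $\Omega$. In that case the penalty is determined, up to an additive constant, by the maps $B(tI,\cdot)$ for all sufficiently large $t$.*

*Proof.* Suppose that $\hat\beta$ is a PLS procedure. The function

$$F(\omega)=\max_b\{\langle\omega,\theta(b)\rangle-P(b)\}$$

is finite and convex, and $M(\omega)$ is a subgradient at $\omega$. So $M=\nabla F$ almost everywhere. Therefore $W=0$, and $K=0$ almost everywhere by (2.4).

Conversely, let $K=0$ almost everywhere. By (2.4), the locally bounded field $M$ has zero distributional curl on the convex set $\Omega$. Hence $M=\nabla F$ almost everywhere for a locally Lipschitz function $F$. Fix $\omega$. For almost every $\omega'$, this identity holds at almost every point of the segment from $\omega$ to $\omega'$, and (2.2) gives

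$$F(\omega')-F(\omega)=\int_0^1\langle M(\omega+r(\omega'-\omega)),\,\omega'-\omega\rangle\,dr\ \ge\ \langle M(\omega),\,\omega'-\omega\rangle.$$

By continuity the resulting inequality holds for every $\omega'$. Define the lower semicontinuous function

$$P(b)=\sup_{\omega'\in\Omega}\{\langle\omega',\theta(b)\rangle-F(\omega')\}.\tag{3.1}$$

Then $P(b)-\langle\omega,\theta(b)\rangle\ge-F(\omega)$ for all $b$, and the preceding inequality shows that equality holds at $b=B(\omega)$. Thus $B(\omega)$ minimizes (1.1).

Finally, for any penalty $P$ that represents the procedure, consider

$$m_t(z)=\min_b\{P(b)+\tfrac t2\|b-z\|^2\}.$$

This function is locally Lipschitz, and

$$\nabla m_t(z)=t\{z-B(tI,tz)\}\quad\text{almost everywhere}.\tag{3.2}$$

Since $P$ is lower semicontinuous and bounded below by a quadratic, $m_t\uparrow P$ pointwise as $t\to\infty$ (Rockafellar and Wets, 1998, Theorem 1.25). Let $z^0$ be any value of one of the maps $B(tI,\cdot)$. Then $P(z^0)<\infty$, and

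$$P(z)-P(z^0)=\lim_{t\to\infty}\{m_t(z)-m_t(z^0)\}.\tag{3.3}$$

The right side is determined by (3.2). ∎

When $d=1$ symmetry is automatic, so every procedure satisfying (I) and (D) is a PLS procedure. We use this case in Section 4.

The second part of (D) cannot be omitted from Theorem 3.1. For $d\ge2$, take $B(V,c)=AVa$, where $A\ne0$ is skew-symmetric and $a\neq0$. Then $e_i=e_{(i)}$ and $J=0$. This is not a PLS procedure, because a penalty that is finite at two points cannot give an estimate that is free of $c$.

The next result is a converse to the componentwise description of Li (2001). It needs that description only on orthogonal designs.

**Theorem 3.2** *Suppose that (I) and (D) hold. Assume that, for all sufficiently large $t$ and each $j$, the $j$th component of $B(tI,c)$ depends on $c$ only through $c_j$. Then $\hat\beta$ is a PLS procedure with $P(b)=\sum_jp_j(b_j)$.*

*Proof.* Fix $V$ and take $t$ large, with $tI\succeq V$. Write $T_j(c_j)$ for the $j$th component of $B(tI,c)$. It is nondecreasing by (2.2). Regard $\beta=B(V,c)$ and $\zeta=c+(tI-V)\beta$ as functions of $c$. By (2.1), $\beta_j=T_j(\zeta_j)$, so increments of $\beta_j$ and $\zeta_j$ never have opposite signs.

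At a point of differentiability, (2.3) shows that $\nabla\beta_j$ and $\nabla\zeta_j$ are linearly dependent. Hence

$$\sum_j\nabla\beta_j\,\nabla\zeta_j^T=J^T+J^T(tI-V)J$$

is symmetric, and so is $J$. Theorem 3.1 applies. By (3.2), $m_t(z)-m_t(z^0)$ is the sum of the $d$ increments obtained by changing a single coordinate of $z^0$ to the corresponding coordinate of $z$. By (3.3), the same is true of $P$. ∎

## 4 Unbiasedness and the Existence of a Penalty

We now prove the main result, in which nothing is assumed about the hat matrix.

**Theorem 4.1** *Every procedure satisfying (I), (D) and (U) is a PLS procedure. Its penalty is unique up to an additive constant.*

The idea is as follows. By (2.1), an estimate is unchanged when we add observations that it fits exactly. We run this backwards and remove such observations until the design becomes singular. Lemma 4.2 shows that under (U) an estimate can survive this removal only if it agrees with least squares in the direction concerned. Lemma 4.3 shows that almost every estimate with an asymmetric hat matrix does survive.

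Throughout this section (I) and (D) are in force. We first deal with the fact that (U) refers to a single design. Put $V_0=X_0^TX_0$.

**Lemma 4.1** *(a) Under (U), for every $V\succeq V_0$ we have $B(V,Vz)-z\to0$ as $\min_j|z_j|\to\infty$.*

*(b) If $K=0$ almost everywhere on $\{V\succ V_0\}$, then $K=0$ almost everywhere on $\Omega$.*

*Proof.* Write $B(V,Vz)-z=\rho\nu$ with $\rho\ge0$ and $\|\nu\|=1$. Fix $\epsilon>0$, and let $z'=z+\epsilon V^{-1}\nu$ and $\beta'=B(V_0,V_0z')=z'+o(1)$. By (2.1), $\beta'=B(V,c')$, where

$$c'=V_0z'+(V-V_0)\beta'=Vz+\epsilon\nu+o(1).$$

Monotonicity gives $\{\epsilon\nu+o(1)\}^T\{\epsilon V^{-1}\nu-\rho\nu+o(1)\}\ge0$. Hence $\limsup\rho\le\epsilon\|V^{-1}\|$, which proves (a).

For (b), take $N$ with $NI\succ V_0$, and let $\omega^+=(V+NI,\ c+NB(V,c))$. For fixed $V$, the map $c\mapsto c+NB(V,c)$ does not decrease distances, so its preimages of null sets are null. Thus, for almost every $\omega$, $B$ is differentiable at both $\omega$ and $\omega^+$, and $J^+=J(\omega^+)$ is symmetric. Differentiating $B(\omega)=B(\omega^+)$ gives $J=J^+(I+NJ)$. Therefore $(I-NJ^+)(I+NJ)=I$, and $J$ is symmetric. ∎

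### 4.1 Reduction to one linear combination

Fix $x\ne0$ in $\mathbb R^d$, and let $\xi=(xx^T,0)$ and $\eta=(0,x)$. Define

$$t=\frac1{x^TV^{-1}x},\qquad s=t\,x^Tz,\qquad u=x^TB(V,c).$$

We have $V+hxx^T\succ0$ exactly when $h>-t$. By the Sherman–Morrison formula, adding $h\xi+r\eta$ to $\omega$ adds $(h,r)$ to $(t,s)$. Thus $\Omega$ is a union of parallel half-planes, each with coordinates $t>0$ and $s\in\mathbb R$.

On one such half-plane, regard $u(t,s)$ as a procedure for a single predictor with sufficient statistic $(t,s)$. Appending a scalar observation $(a,y_*)$ corresponds to appending $(ax,y_*)$ in the original problem. So this procedure satisfies (I) and (D). By Theorem 3.1 with $d=1$, there is a penalty $\pi$, depending on the half-plane, such that

$$u(t,s)\in\mathcal U(t,s):=\operatorname*{argmin}_v\{\tfrac12tv^2-sv+\pi(v)\}.$$

Write $u^-(t,s)$ and $u^+(t,s)$ for the smallest and largest elements of $\mathcal U(t,s)$. We record three properties.

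**(P1)** The set-valued map $\mathcal U$ is locally bounded and has a closed graph, and $u^+(t,s)\le u^-(t,s')$ for $s<s'$. Hence $u^-$ and $u^+$ are the left and right limits of $u(t,\cdot)$.

**(P2)** If $v\in\mathcal U(t,s)$ and $h>0$, then $\mathcal U(t+h,s+hv)=\{v\}$.

**(P3)** Only countably many sets $\mathcal U(t,s)$ have three or more elements; that is, this happens at only countably many points $(t,s)$.

Property (P1) follows from coercivity, lower semicontinuity and a comparison of the two criteria. For (P2), note that the criterion changes by $\frac h2(\cdot-v)^2$ and a constant. For (P3), note that $(-v^2/2,v)$ is a subgradient of the convex function $(t,s)\mapsto\max_v\{sv-\frac12tv^2-\pi(v)\}$ whenever $v\in\mathcal U(t,s)$. Three such subgradients span a triangle, and subdifferentials at distinct points have disjoint interiors.

Given a point $(t_0,\sigma)$, put

$$u_0=u(t_0,\sigma),\qquad s_t=\sigma-(t_0-t)u_0,\qquad \tau=\inf\{t\in(0,t_0]:u_0\in\mathcal U(t,s_t)\}.\tag{4.1}$$

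By (P2), $\mathcal U(t,s_t)=\{u_0\}$ for $\tau<t\le t_0$. We call the point *persistent* if $\tau=0$.

**Lemma 4.2** *Assume (U). Let $(V,c)$ be persistent, where $V\succeq V_0$ and $V^{-1}x$ has no zero component. Then $x^TB(V,c)=x^Tz$.*

*Proof.* Put $g=\sigma-t_0u_0$. We must show that $g=0$. For every $t\in(0,t_0]$, the point $u_0$ minimizes $\frac12t(v-u_0)^2-gv+\pi(v)$. Letting $t\downarrow0$ gives $\pi(v)\ge\pi(u_0)+g(v-u_0)$ for all $v$. Hence

$$m(r):=\min_v\{\pi(v)+\tfrac12t_0(v-r)^2\}\ \ge\ gr-\text{constant}.$$

By (3.2), $m'(r)=t_0\{r-u(t_0,t_0r)\}$ almost everywhere. Along the line $t=t_0$, the matrix $V$ is fixed, $z$ moves in the direction $V^{-1}x$, and $r=x^Tz$. Lemma 4.1(a) therefore gives $m'(r)\to0$ as $|r|\to\infty$. Thus $m(r)=o(|r|)$, which forces $g=0$. ∎

### 4.2 Two conservation laws for the asymmetry

The minimization that defines $\mathcal U$ is the variational formula of Hopf (1950) for the Burgers equation, with time running as $t$ decreases. In that language, the next proof shows that the asymmetry is carried along characteristics and cannot enter a shock. No result from that theory is needed.

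**Lemma 4.3** *Fix $w\in\mathbb R^d$ and let $k=w^TKx$. On almost every half-plane and for almost every $t_0$, the point $(t_0,\sigma)$ is persistent for almost every $\sigma$ with $k(t_0,\sigma)\ne0$.*

*Proof.* **Step 1: conservation laws.** Since distributional derivatives commute, for any fixed direction $\zeta$,

$$\partial_\xi W(\eta,\zeta)-\partial_\eta W(\xi,\zeta)+\partial_\zeta W(\xi,\eta)=0.$$

Here $\bar\xi=-ux$, $\bar\eta=x$ and $x^TKx=0$. By (2.4), the identity becomes

$$\partial_\xi(\bar\zeta^TKx)+\partial_\eta(u\,\bar\zeta^TKx)=0.$$

For $\zeta=(0,w)$ we have $\bar\zeta^TKx=k$. For $\zeta=(-xw^T-wx^T,0)$ we have $\bar\zeta=(w^TB)x+uw$, so $\bar\zeta^TKx=uk$.

Apply Fubini's theorem with a countable dense family of test functions. On almost every half-plane, $B$ is differentiable at almost every point, $k$ is locally integrable, and

$$\partial_tk+\partial_s(uk)=0,\qquad\partial_t(uk)+\partial_s(u^2k)=0$$

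in the sense of distributions. Fix such a half-plane. As it is convex, there is an $\mathbb R^2$-valued function $\gamma\in W^{1,1}_{\rm loc}$ with

$$\partial_s\gamma=k\,(1,u),\qquad\partial_t\gamma+u\,\partial_s\gamma=0.\tag{4.2}$$

**Step 2: the two ends of a jump have the same image under $\gamma$.** Take smooth $\gamma_l\to\gamma$ in $W^{1,1}_{\rm loc}$. After passing to a subsequence, for almost every $t$ the functions $\gamma_l(t,\cdot)$ converge locally uniformly to a locally absolutely continuous version of $\gamma(t,\cdot)$ with derivative $k(1,u)$. Call such $t$ *good*, and fix a good $t_0$. We claim that, for all $0<t<t_0$ and all $s$,

$$\gamma\big(t_0,\ s+(t_0-t)u^-(t,s)\big)=\gamma\big(t_0,\ s+(t_0-t)u^+(t,s)\big).\tag{4.3}$$

First let $t$ be good. For $t\le t'\le t_0$, put $\phi_{t'}(s)=s+(t'-t)u(t,s)$. This map does not decrease distances, and $u(t',\phi_{t'}(s))=u(t,s)$ by (P2). Hence, for each bounded interval $H$, there is a bounded interval $H'$ such that

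$$\int_H|\gamma_l(t_0,\phi_{t_0}(s))-\gamma_l(t,s)|\,ds\ \le\ \int_t^{t_0}\!\!\int_{H'}|\partial_t\gamma_l+u\,\partial_s\gamma_l|\,ds\,dt'.$$

The right side tends to zero by (4.2). So $\gamma(t_0,\phi_{t_0}(s))=\gamma(t,s)$ for almost every $s$. Taking limits from the left and from the right proves (4.3) for good $t$.

Now let $t<t_0$ be arbitrary, and suppose that $a=u^-(t,s)<b=u^+(t,s)$. Take good $t_l\uparrow t$ with $t_l<t$. The function $\frac12tv^2+\pi(v)$ lies on or above its chord over $[a,b]$. Therefore $\frac12t_lv^2+\pi(v)$ lies strictly above its own chord on $(a,b)$, and no set $\mathcal U(t_l,\cdot)$ meets $(a,b)$. By (P1), for each $\epsilon>0$ and all large $l$,

$$u(t_l,s-\epsilon)<(a+b)/2<u(t_l,s+\epsilon).$$

Thus there are points $r_l\to s$ with $u^-(t_l,r_l)\le a$ and $u^+(t_l,r_l)\ge b$. These values converge to $a$ and $b$, again by (P1). Since $\gamma(t_0,\cdot)$ is continuous, (4.3) follows in the limit.

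**Step 3: double points are negligible.** In this step we suppress the argument $t_0$. Let

$$E=\{\sigma:\ \gamma(\sigma)=\gamma(\sigma')\text{ for some }\sigma'\text{ with }u(\sigma')\ne u(\sigma)\}.$$

We show that $k=0$ almost everywhere on $E$. Let $f$ be the first component of $\gamma$. Let $Z$ be the complement of the set where $\gamma'$ exists, equals $k(1,u)$ and is nonzero. Recall the area formula

$$\int_A|f'|=\int\#\{A\cap f^{-1}(r)\}\,dr.$$

It shows first that $f(Z)$ is null, and then that $k=f'=0$ almost everywhere on $f^{-1}(f(Z))$.

If $\sigma\in E$ lies outside $f^{-1}(f(Z))$, then neither $\sigma$ nor its partner $\sigma'$ lies in $Z$. Since $u(\sigma)\ne u(\sigma')$, the vectors $\gamma'(\sigma)$ and $\gamma'(\sigma')$ are linearly independent. So $(\sigma,\sigma')$ is an isolated zero of the map $(r,r')\mapsto\gamma(r)-\gamma(r')$. There are only countably many isolated zeros, and the assertion follows.

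**Step 4: a bound on the slope.** Let $(t_0,\sigma)$ be a point $(V,c)$ at which $B$ is differentiable and $k\ne0$. Use the notation (4.1), and put $\alpha=x^TJx=\partial_su(t_0,\sigma)$. We claim that

$$(t_0-\tau)\alpha<1.\tag{4.4}$$

Suppose not. Then $\alpha>0$, and $t=t_0-h>\tau$ for every $h\in(0,1/\alpha)$. For such $h$ and any $\nu\in\mathbb R^d$, let

$$\beta_\epsilon=B(V-hxx^T,\ c-hu_0x+\epsilon\nu),\qquad u_\epsilon=x^T\beta_\epsilon.$$

At $\epsilon=0$ this agrees with the earlier meaning of $u_0$. By (2.1),

$$\beta_\epsilon=B\big(V,\ c+\epsilon\nu+h(u_\epsilon-u_0)x\big).\tag{4.5}$$

The vectors $\beta_\epsilon$ stay bounded as $\epsilon\downarrow0$. By (2.2), any limit point $\beta'$ satisfies $r\{u(t,s_t+r)-x^T\beta'\}\ge0$ for all $r$. Since $\mathcal U(t,s_t)=\{u_0\}$, it follows that $u_\epsilon\to u_0$. We may therefore expand (4.5):

$$\beta_\epsilon-\beta_0=\epsilon J\nu+h(u_\epsilon-u_0)Jx+o(\epsilon+|u_\epsilon-u_0|).$$

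Multiplying by $x^T$ gives $u_\epsilon-u_0=\epsilon\,x^TJ\nu/(1-h\alpha)+o(\epsilon)$. Monotonicity gives $\nu^T(\beta_\epsilon-\beta_0)\ge0$, and hence

$$\nu^TJ\nu+\frac{h\,(\nu^TJx)(\nu^TJ^Tx)}{1-h\alpha}\ge0.$$

Let $h\uparrow1/\alpha$. Then $(\nu^TJx)(\nu^TJ^Tx)\ge0$ for all $\nu$, so $Jx$ and $J^Tx$ are linearly dependent by (2.3). Both have inner product $\alpha>0$ with $x$, so they are equal. This contradicts $k\neq0$ and proves (4.4).

**Step 5: conclusion.** Let the point be as in Step 4, and suppose that $\tau>0$. By (P1), $u_0\in\mathcal U(\tau,s_\tau)$. If $t<t_0$ and $v\in\mathcal U(t,s_t)$, then (P2) gives

$$u\big(t_0,\ \sigma+(t_0-t)(v-u_0)\big)=v.\tag{4.6}$$

By (4.4) and differentiability at $\sigma$, there is $\delta>0$ such that (4.6) is impossible when $|t-\tau|<\delta$ and $0<|v-u_0|<\delta$.

For $t<\tau$ we have $u_0\notin\mathcal U(t,s_t)$. Letting $t\uparrow\tau$, we conclude from (P1) that $\mathcal U(\tau,s_\tau)$ contains a point other than $u_0$. Since $u(t_0,\cdot)$ is continuous at $\sigma$, this implies $\tau<t_0$. Taking $t=\tau$ in (4.6) now shows that $u_0$ is isolated in $\mathcal U(\tau,s_\tau)$.

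If $\mathcal U(\tau,s_\tau)$ has exactly two elements, then $\sigma\in E$ by (4.3) and (4.6). Otherwise $(\tau,s_\tau)$ belongs to the countable set in (P3), and $u_0$ is one of the countably many isolated points of $\mathcal U(\tau,s_\tau)$. This leaves countably many values of $\sigma=s_\tau+(t_0-\tau)u_0$. By Step 3, the two cases together account for a null set of $\sigma$ with $k\neq0$. ∎

### 4.3 Proof of the main theorem

*Proof of Theorem 4.1.* Fix $x\ne0$. For almost every $V$, the vector $V^{-1}x$ has no zero component. By Lemmas 4.2 and 4.3 and Fubini's theorem, for each $w$ the measurable set

$$\{\omega:\ V\succ V_0,\ \ w^TKx\ne0,\ \ x^T(B-z)\ne0\}$$

is null. Let $w$ run through a basis and $x$ through a countable dense set. At almost every $\omega$ with $V\succ V_0$ and $K\ne0$, we obtain $x^T(B-z)=0$ for a dense set of $x$, and hence $B=z$.

On the set $\{B=z\}$, however, $J=V^{-1}$ almost everywhere, and this matrix is symmetric. Thus $K=0$ almost everywhere on $\{V\succ V_0\}$. Lemma 4.1(b) and Theorem 3.1 complete the proof. ∎

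For penalties of MCP type, Zhang (2010) showed that continuity of the global minimizer is tied to convexity of the criterion. The following related statement needs no criterion at all.

**Corollary 4.1** *A procedure that satisfies (I), (D) and (U), and is continuous in $y$ for every design, is ordinary least squares.*

*Proof.* On every half-plane and for all $t<t_0$, the map $s\mapsto s+(t_0-t)u(t,s)$ is continuous and onto. By (P2), every point is persistent. Lemma 4.2 gives $B=z$ for $V\succeq V_0$. For general $V$, (2.1) with $\Delta=V_0$ gives $(V+V_0)B=c+V_0B$, so again $B=z$. ∎

**Example 4.1.** Sparsity, continuity and bounded bias together cannot replace (U). Let $d\ge2$. Let $R$ be a smooth vector field with compact support in the open positive orthant, whose Jacobian is not everywhere symmetric. For small $\epsilon>0$, the field

$$G(b)=\nabla\sqrt{1+\|b\|^2}+\epsilon R(b)$$

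is bounded and monotone. For $\lambda>0$, define $B(V,c)$ as the solution $\beta$ of

$$c-V\beta\in G(\beta)+\lambda\,\partial\|\beta\|_1.$$

The right side is maximal monotone and $V\succ0$, so the solution exists, is unique and is Lipschitz in $c$. It is zero for small $c$, and $B-z$ is bounded for each $V$.

With $\delta=\hat\beta-\hat\beta_{(i)}$, monotonicity gives

$$e_i(e_{(i)}-e_i)\ge\delta^T(V-x_ix_i^T)\delta,$$

which implies both parts of (D). But $J=\{V+DG(\beta)\}^{-1}$ when $\beta$ lies in the open positive orthant, and this is asymmetric on a nonempty open set. By Theorem 3.1, the procedure is not a PLS procedure.

## 5 Subset Selection and Iterative Ridge Regression

### 5.1 Subset selection

Call $\hat\beta$ a *subset rule* if, on every sample, it is the least squares estimate for some subset of the predictors, with the other coefficients set to zero. The subset may be chosen in any way. Forward selection, backward elimination and refitting after the LASSO are examples. Condition (U) is not needed in the following result.

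**Theorem 5.1** *Let $\hat\beta$ be a subset rule satisfying (I) and (D). Then there is a function $C:\{-1,0,1\}^d\to(-\infty,\infty]$ such that, on every sample, $\hat\beta$ is a global minimizer of*

$$\tfrac12\|y-Xb\|^2+C(\operatorname{sgn}b).$$

*Suppose in addition that $B(GVG^T,Gc)=GB(V,c)$ almost everywhere, for every signed permutation matrix $G$. Then $C$ depends only on the number of selected predictors.*

*Proof.* The set $\Omega$ is covered by $2^d$ measurable sets, on each of which $B$ equals the least squares estimator for one fixed subset. On each of them, $J$ agrees almost everywhere with the Jacobian of that estimator, which is symmetric. By Theorem 3.1, $\hat\beta$ is a PLS procedure with the penalty (3.1).

Let $\mathcal O$ be the set of vectors with a given nonzero sign pattern, and suppose that $P(b)<\infty$ for some $b\in\mathcal O$. Let $\rho$ be the smallest nonzero $|b_j|$, and let $\mathcal N=\{z\in\mathcal O:\|z-b\|<\rho/4\}$.

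For $z\in\mathcal N$, the estimate $B(tI,tz)$ is obtained from $z$ by setting some coordinates to zero. Any such vector other than $z$ is at distance at least $3\rho/4$ from $z$. It also lies in a fixed bounded set, on which $P$ is bounded below. For one sufficiently large $t$, all these vectors therefore give a larger value of the criterion than $b$ does. Hence $B(tI,tz)=z$ on $\mathcal N$, and

$$P(z)\le P(z')+\tfrac t2\|z-z'\|^2\quad\text{for all }z,z'\in\mathcal N.$$

It follows that $P$ is constant on $\mathcal N$.

Thus $P$ is locally constant in $\mathcal O$ around every point where it is finite. Together with lower semicontinuity, this makes $\{z\in\mathcal O:P(z)=P(b)\}$ both open and closed in the convex set $\mathcal O$. So $P$ is constant on $\mathcal O$, which proves the first assertion.

Under the additional assumption, the functions $F(GVG^T,Gc)$ and $F(V,c)$ have the same gradient almost everywhere and agree at $(I,0)$. They are therefore equal, and (3.1) gives $P(Gb)=P(b)$. ∎

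Consequently, a subset rule that satisfies (I) and treats the predictors and their signs symmetrically can satisfy (D) only if it is best subset selection with a fixed cost for each model size. If it also acts componentwise as in Theorem 3.2, the cost is linear in the size. This is the entropy penalty, with the limiting costs $0$ and $\infty$ per variable allowed.

### 5.2 Iterative algorithms

Algorithms for nonconvex penalties, such as the iterative ridge regression studied by Li (2001), aim at a stationary point of the criterion.

**Theorem 5.2** *Let $P(b)=\sum_jp(b_j)$, where $p:\mathbb R\to[0,\infty)$ and $p(v)+\kappa v^2/2$ is convex for some $\kappa\ge0$. Suppose that a procedure satisfies (I) and (D) and returns a stationary point of (1.1) on every sample. Then it returns a global minimizer on every sample.*

*Proof.* For $V=tI$ with $t>\kappa$, the criterion is strictly convex and additive. Its only stationary point is its minimizer, which is computed componentwise. By Theorem 3.2, the procedure is a PLS procedure for some penalty $\tilde P$. Formulas (3.2) and (3.3) hold for both $P$ and $\tilde P$, so these differ by a constant. ∎

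The assumption covers the SCAD, the MCP and the hard thresholding penalty, as well as the modified and log-transformed $L_p$ penalties of Li (2001). For such penalties, global minimization over general designs is strongly NP-hard (Chen et al., 2017). Theorem 5.2 shows that no rotation invariant way of choosing among stationary points can preserve (D) without finding a global minimizer.

**Example 5.1.** Take $d=1$ and the SCAD penalty with $\lambda=1$ and $a=3.7$, so that $p'(b)=\min\{1,(3.7-b)_+/2.7\}$ for $b>0$. Start the iterative ridge regression

$$b\leftarrow\frac{cb}{Vb+p'(b)}$$

at the least squares estimate. For the observations $(0.1,\,0.38)$ and $(0.1,\,0.34)$, we have $V=0.02$, $c=0.072$ and $z=3.6$. Since $Vb+p'(b)>0.1$ on $(0,3.6]$, the iterates converge to $0$.

Without the second observation, the starting value is $3.8$, which is a fixed point. Thus $|e_2|=0.34$, while $|e_{(2)}|=0.04$. The algorithm predicts this observation better when it has not seen it.

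Two limitations should be noted. Our results require (D) on all full rank samples, including nearly singular ones, and say nothing about procedures for which it holds only on a restricted class of designs. Also, we do not know whether the second part of (D) can be omitted from Theorem 4.1.
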